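# SHARP ERROR ESTIMATES FOR THE CONTROL OF SEMILINEAR PARABOLIC EQUATIONS BY BV-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dG(0)cG(1) discretization of a semilinear parabolic tracking problem with time-dependent controls and total variation cost is studied on quasi-uniform grids. The domain is convex and of dimension at most three, and it is a polyhedron in the nonlinear three-dimensional case. Near a local solution with quadratic growth in the state, the optimal states are shown to converge in $L^2$ with order $(\tau+h^2)^{3/(5-2\theta)}$. Here $\theta\in[0,1]$ is the temporal smoothness of the target and of the derivative of the nonlinearity. The exponent $1/2$ of Casas, Kruse, and Kunisch is thereby raised to $3/5$ without further hypotheses, and to $1$ if $\theta=1$. Nothing is assumed about the jumps of the optimal control, and rates for the controls are obtained as well. Examples in one space dimension show that the state estimate is sharp for every $\theta$.

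**AMS subject classifications.** 35K58, 49K20, 49M25, 65M15, 65M60

**Key words.** Bounded variation controls, semilinear parabolic equations, quadratic growth, discontinuous Galerkin method, sharp error estimates

## 1. Introduction.

We study the discretization error for the optimal control problem

$$\text{(P)}\qquad \min_{u\in BV(0,T)^m}J(u)=\frac12\|y_u-y_d\|_{L^2(Q)}^2+\sum_{j=1}^m\Big(\alpha_j\|u_j'\|_{\mathcal M(0,T)}+\frac{\beta_j}{2}\Big(\int_0^Tu_j\,dt\Big)^2\Big),$$

in which $Q=\Omega\times(0,T)$, $\Omega\subset\mathbb R^n$ is convex, $n\le3$, and $y_u$ solves

$$\partial_ty-\Delta y+f(x,t,y)=\sum_{j=1}^mu_jg_j\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{1.1}$$

This problem was introduced by Casas, Kruse, and Kunisch [3]. They discretized it by the dG(0)cG(1) method on quasi-uniform grids with parameters $\sigma=(h,\tau)$. Their Theorem 5.4 states that the continuous and discrete optimal states satisfy

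$$\|\bar y-\bar y_\sigma\|_{L^2(Q)}\le C(\sqrt\tau+h), \tag{1.2}$$

provided that a sufficient second order condition holds and that $f$ is affine in $y$ or $n<3$. We know of no better estimate for (P). Our main result, Theorem 5.1, replaces (1.2) by

$$\|\bar y-\bar y_\sigma\|_{L^2(Q)}\le C(\tau+h^2)^{\gamma},\qquad \gamma=\frac3{5-2\theta}, \tag{1.3}$$

where $\theta\in[0,1]$ measures the smoothness in time of $y_d$ and $\partial f/\partial y$. It uses only the quadratic growth that follows from the second order condition. It also covers nonlinear $f$ for $n=3$ if $\Omega$ is a polyhedron.

The value $\theta=0$ is always admissible, so the hypotheses of (1.2) already give the order $\tau^{3/5}+h^{6/5}$. If $y_d\in H^1(0,T;L^2(\Omega))$ and $\partial f/\partial y$ is Lipschitz in $t$, then (1.3) gives the full order $\tau+h^2$ of the scheme. Theorem 6.1 shows that the loss for $\theta<1$ really occurs, even for the linear heat equation on an interval.

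Optimal orders for BV-controls are known for other state equations. One-dimensional linear elliptic problems are treated in [9, 10], and the linear wave equation in [5]. These papers pass from a square root estimate of the type (1.2) to the full order of the scheme by assuming that the multiplier of the total variation has finitely many nondegenerate extreme points. That assumption forces the optimal control to have finitely many jumps, which appears to fail in Example 3 of [3]. We do not need it for (1.3). It enters only in Corollary 5.4, where it gives the order $\tau+h^2$ for the controls in $L^1$ when $\theta=1$.

Several known ideas enter the proof. As in perturbation theory under second order growth [1, Proposition 4.32], we estimate differences of the consistency error rather than its size. Control variations are measured through their primitives. This device goes back to Goh [8]; see [6] for discretizations of singular control problems. The defect in the optimality condition is measured by a quantity related to the Bregman distance, cf. [2], and it is combined with an inequality of Glaeser type [7]. The step specific to (P) is the treatment of the leading temporal error, which rests on the weighted inequality of Lemma 2.2.

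Section 2 collects the assumptions and two inequalities for BV-functions. Section 3 analyzes (P) near a stationary control, and Section 4 deals with the discrete equations. The error estimates are proved in Section 5 and their sharpness in Section 6.

## 2. Assumptions and Auxiliary Inequalities.

The standing assumptions are those of [3, Sections 2 and 4]. The domain $\Omega\subset\mathbb R^n$, $1\le n\le3$, is bounded and convex, $y_0\in L^\infty(\Omega)\cap H_0^1(\Omega)$, $\alpha_j>0$, and $\beta_j\ge0$. The functions $g_j\in L^\infty(\Omega)\setminus\{0\}$ have disjoint supports. Both $y_d$ and $f(\cdot,\cdot,0)$ belong to $L^{\hat p}(Q)$, where $2\le\hat p<\infty$ and $\hat p>1+n/2$. The Borel function $f$ is of class $C^2$ in $y$, with $f_y\ge0$. On each set $Q\times[-M,M]$, the derivatives $f_y$ and $f_{yy}$ are bounded, and $f_{yy}$ is continuous in $y$, uniformly in $(x,t,y)$.

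We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and add the subscript $Q$ for those of $L^2(Q)$. The norm of $L^p(0,T)$ or $L^p(0,T)^m$ is $\|\cdot\|_p$. Further, $Bu=\sum_ju_jg_j$, $f(y)=f(\cdot,\cdot,y)$, and $A=-\Delta$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$.

The solution of $\partial_tw+Aw=b$, $w(0)=w_0$, is denoted by $S(w_0,b)$. It satisfies

$$\|\partial_tw\|_Q+\|Aw\|_Q\le C(\|\nabla w_0\|+\|b\|_Q). \tag{2.1}$$

We put $Sb=S(0,b)$. The adjoint $S^*$ in $L^2(Q)$ is the solution operator of $-\partial_t\varphi+A\varphi=\rho$, $\varphi(T)=0$. By [3, Propositions 2.1 and 2.2], the map $u\mapsto y_u$ from $L^2(0,T)^m$ to $L^\infty(Q)$ is continuous and bounded on bounded sets. Moreover, $y_u=S(y_0,Bu-f(y_u))$.

For $0\le\theta\le1$ let $N^\theta$ be the Banach space of those $\rho\in L^2(Q)$ for which

$$\|\rho\|_{N^\theta}=\|\rho\|_Q+\sup_{0<s<T}s^{-\theta}\|\rho(\cdot+s)-\rho\|_{L^2(0,T-s;L^2(\Omega))}<\infty .$$

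Then $N^0=L^2(Q)$ and $N^1=H^1(0,T;L^2(\Omega))$. The space $N^\theta$ contains $H^\theta(0,T;L^2(\Omega))$, and $N^{1/2}$ contains $BV(0,T;L^2(\Omega))$. For $0<\ell\le T/3$, every $\rho\in N^\theta$ splits as

$$\rho=\rho_1+\rho_2,\qquad\|\rho_1\|_{N^1}\le C\ell^{\theta-1}\|\rho\|_{N^\theta},\qquad\|\rho_2\|_Q\le C\ell^\theta\|\rho\|_{N^\theta}. \tag{2.2}$$

To obtain $\rho_1$, average $\rho$ over $(t,t+\ell)$ for $t\le2T/3$ and over $(t-\ell,t)$ for $t\ge T/3$, and glue the two averages with a fixed partition of unity.

The smoothness of the data is described by the following condition.

**(R$_\theta$)** $y_d\in N^\theta$, and for every $M$ there is $C_M$ such that $|f_y(x,t,y)-f_y(x,s,y)|\le C_M|t-s|^\theta$ for $|y|\le M$.

Condition (R$_0$) always holds. Throughout, we set

$$\nu=\frac{1+2\theta}3,\qquad\gamma=\frac1{2-\nu}=\frac3{5-2\theta}.$$

In the next two lemmas, $v\in BV(0,T)$ is taken right continuous and $V(t)=\int_0^tv\,ds$.

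**Lemma 2.1.** *Let $I\subset(0,T)$ be an open interval and $t\in\bar I$ a point of continuity of $v$. Then*

$$|v(t)|\le|v'|(I)+4|I|^{-2}\int_I|V|\,ds. \tag{2.3}$$

*Moreover, for $p\in\{1,2\}$ and $0<\ell\le T$,*

$$\|v\|_p\le\ell^{1/p}\|v'\|_{\mathcal M(0,T)}+C\ell^{-1}\|V\|_2. \tag{2.4}$$

*Proof.* Let $\zeta$ be the tent function on $I$ with integral one. Then $|v(t)-\int\zeta v|\le|v'|(I)$, $\int\zeta v=-\int\zeta'V$, and $|\zeta'|=4|I|^{-2}$ on $I$. This proves (2.3). For (2.4), divide $(0,T)$ into intervals with lengths in $[\ell/2,\ell]$, apply (2.3) on each of them, and sum. □

**Lemma 2.2.** *There is an absolute constant $C$ such that, for all $q\in C_c^\infty(0,T)$,*

$$\int_0^T|q'||v|\,dt\le2\int_0^T|q|\,d|v'|+C\|q''\|_2\|V\|_2. \tag{2.5}$$

*Proof.* Let $G=\{t:q(t)q'(t)\ne0\}$. Then $q'=0$ almost everywhere outside $G$. Near a point $t\in G$ the function $|q|$ is strictly monotone. Hence $t$ is an endpoint of exactly one component $I(t)$ of the open set $\{|q|>|q(t)|\}$.

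The function $q$ takes the same value at both ends of $I(t)$. So $q'$ has a zero in $I(t)$, and $|q'(t)|\le\int_{I(t)}|q''|$. Together with (2.3) this gives, for almost all $t\in G$,

$$|q'(t)||v(t)|\le|q'(t)|\,|v'|(I(t))+4\,(q'')^*(t)\,V^*(t).$$

Here $w^*$ is the uncentered Hardy–Littlewood maximal function of $w$ extended by zero. By the maximal theorem, the integral of the last term is at most $C\|q''\|_2\|V\|_2$.

The function $t\mapsto|v'|(I(t))$ is locally monotone on $G$ and thus measurable. Each component of $\{|q|>s\}$ has two endpoints, so the area formula yields

$$\int_G|q'(t)|\,|v'|(I(t))\,dt=\int_0^\infty\sum_{t\in G,\,|q(t)|=s}|v'|(I(t))\,ds\le2\int_0^\infty|v'|(\{|q|>s\})\,ds=2\int_0^T|q|\,d|v'|.\qquad\square$$

## 3. Analysis of (P) Near a Stationary Control.

Let $\bar u\in BV(0,T)^m$ have the state $\bar y$, and put $\bar c=f_y(\bar y)$. The adjoint state $\bar\varphi$ is determined by

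$$\bar\varphi=S^*\bar\rho,\qquad\bar\rho=\bar y-y_d-\bar c\,\bar\varphi. \tag{3.1}$$

It belongs to $L^\infty(Q)$ by [3, Proposition 2.3] and to $N^1$ by (2.1). Define $\bar\Phi_j\in H^2(0,T)$ by

$$\bar\Phi_j(t)=\int_0^t(g_j,\bar\varphi(s))\,ds+\beta_jt\int_0^T\bar u_j\,ds .$$

We call $\bar u$ *stationary* if, for all $j$,

$$\bar\Phi_j(T)=0,\qquad\|\bar\Phi_j\|_\infty\le\alpha_j,\qquad\int_0^T\bar\Phi_j\,d\bar u_j'=\alpha_j\|\bar u_j'\|_{\mathcal M(0,T)}. \tag{3.2}$$

Every local solution is stationary [3, Theorem 3.3]. The growth condition used below reads as follows.

**(QG)** There are $\delta,r>0$ such that $J(u)\ge J(\bar u)+\frac\delta2\|y_u-\bar y\|_Q^2$ for all $u\in BV(0,T)^m$ with $\|u-\bar u\|_2\le r$.

By [3, Corollary 3.9] and the continuity of $u\mapsto y_u$, condition (QG) holds at every stationary control that satisfies the second order condition (SSOC) of [3].

From now on $\bar u$ is stationary. We fix $d\in(0,T/6)$ such that $|\bar\Phi_j|\le\alpha_j/2$ for all $j$ on

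$$L=[0,3d]\cup[T-3d,T].$$

We also fix $\chi\in C_c^\infty(d,T-d)$ with $\chi=1$ on $[2d,T-2d]$, and put $q_j=\chi\bar\Phi_j'$.

We consider controls $u$ with $\|u\|_{BV(0,T)^m}\le K$, where $K\ge\|\bar u\|_{BV(0,T)^m}$. Constants may depend on $K$, $\bar u$, and the data. For such $u$ we write

$$v=u-\bar u,\quad V(t)=\int_0^tv\,ds,\quad z=y_u-\bar y,\quad b=f(y_u)-f(\bar y),$$

$$e=e(u)=\|z\|_Q,\qquad D=D(u)=\sum_{j=1}^m\int_0^T(\alpha_j-|\bar\Phi_j|)\,d|v_j'| .$$

Since $z=S(Bv-b)$, it follows from (3.1) that

$$(\bar y-y_d,z)_Q=(\bar\varphi,Bv-b+\bar cz)_Q. \tag{3.3}$$

**Lemma 3.1.** *For $1\le j\le m$,*

$$\|V_j\|_2\le Ce,\qquad\|v_j\|_{L^\infty(L)}\le C(e+D). \tag{3.4}$$

*Furthermore, with a constant $C_1$ that vanishes if $f$ is affine in $y$,*

$$J(u)-J(\bar u)\ge D+\big(\tfrac12-C_1\big)e^2. \tag{3.5}$$

*Proof.* The $g_i$ are linearly independent, so there are $\zeta_j\in C_c^\infty(\Omega)$ with $(g_i,\zeta_j)=\delta_{ij}$. Testing the equation for $z$ with $\zeta_j$ gives

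$$V_j(t)=(z(t),\zeta_j)+\int_0^t\big[(z,A\zeta_j)+(b,\zeta_j)\big]ds .$$

As $|b|\le C|z|$, the first estimate in (3.4) follows. The second follows from (2.3), because $|v_j'|(L)\le2D/\alpha_j$.

By (3.3), an integration by parts, and (3.2),

$$J(u)-J(\bar u)=\frac{e^2}2-(\bar\varphi,b-\bar cz)_Q+\sum_{j=1}^m\Big(\frac{\beta_j}2V_j(T)^2+\alpha_j\|u_j'\|_{\mathcal M(0,T)}-\int_0^T\bar\Phi_j\,du_j'\Big). \tag{3.6}$$

The sum is at least $\sum_j\int(\alpha_j-|\bar\Phi_j|)\,d|u_j'|$. This equals $D$, since (3.2) implies $|\bar\Phi_j|=\alpha_j$ almost everywhere with respect to $|\bar u_j'|$. Finally, $\bar\varphi$ is bounded, $|b-\bar cz|\le C|z|^2$, and $b=\bar cz$ for affine $f$. □

**Proposition 3.2.** *Assume* (R$_\theta$). *Then $\bar\rho\in N^\theta$, and for $1\le j\le m$*

$$\int_I|q_j'|\,dt\le C|I|^\nu\quad\text{for every interval $I$ with }|I|\le d. \tag{3.7}$$

*Moreover, there is $s_0\in(0,d]$ such that, for $0<\ell\le d$ and $0<s\le s_0$,*

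$$\int_0^T|q_j'||v_j|\,dt\le\frac{2D}s+C\big(s^\nu+\ell^{1/2+\theta}+\ell^{\theta-1}e\big). \tag{3.8}$$

*Proof.* We omit the index $j$.

*Step 1. Regularity.* The functions $\bar y$ and $\bar\varphi$ lie in $N^1\cap L^\infty(Q)$. Also $\bar c$ is bounded, and

$$|\bar c(t+s)-\bar c(t)|\le C\big(s^\theta+|\bar y(t+s)-\bar y(t)|\big).$$

Hence $\bar\rho\in N^\theta$.

Every $w\in H^1(\mathbb R;L^2(\Omega))\cap L^2(\mathbb R;D(A))$ with compact support satisfies $\|\partial_tw\|\le\|-\partial_tw+Aw\|$ in the norm of $L^2(\mathbb R;L^2(\Omega))$, because the mixed term integrates to zero. We apply this to time differences of $\chi\bar\varphi$, extended by zero. Since $(-\partial_t+A)(\chi\bar\varphi)=\chi\bar\rho-\chi'\bar\varphi$, we obtain

$$\|q'(\cdot+s)-q'\|_{L^2(\mathbb R)}\le C|s|^\theta .$$

In particular, for $s>0$,

$$|q(t+s)-2q(t)+q(t-s)|=\Big|\int_{t-s}^t\big(q'(\cdot+s)-q'\big)\Big|\le Cs^{1/2+\theta}.$$

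Let $q_\ell\in C_c^\infty(0,T)$ be the convolution of $q$ with a fixed even mollifier, rescaled to $[-\ell,\ell]$. The last two estimates imply

$$\|q'-q_\ell'\|_2\le C\ell^\theta,\qquad\|q_\ell''\|_2\le C\ell^{\theta-1},\qquad\|q-q_\ell\|_\infty\le C\ell^{1/2+\theta}. \tag{3.9}$$

Consequently $\|q_\ell'\|_\infty^2\le2\|q_\ell'\|_2\|q_\ell''\|_2\le C\ell^{\theta-1}$. With $\ell=|I|$ we get $\int_I|q'|\le C\ell^{1/2+\theta}+C\ell^{(1+\theta)/2}$. Both exponents are at least $\nu$, which proves (3.7).

*Step 2. A pointwise bound.* We claim that, for small $s_0$,

$$s|q(t)|\le\alpha-|\bar\Phi(t)|+Cs^{1+\nu},\qquad t\in[0,T],\quad0<s\le s_0. \tag{3.10}$$

On $L$ this holds as soon as $s_0\|q\|_\infty\le\alpha/2$. For $t\notin L$ we have $q=\bar\Phi'$ on $[t-s,t+s]$. Taylor's formula and (3.7) then give

$$|\bar\Phi(t)\pm sq(t)|\le|\bar\Phi(t\pm s)|+Cs^{1+\nu}\le\alpha+Cs^{1+\nu}.$$

One of the two signs yields (3.10).

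*Step 3. Proof of (3.8).* Lemma 2.2, applied to $q_\ell$, shows that

$$\int_0^T|q'||v|\,dt\le\|q'-q_\ell'\|_2\|v\|_2+2\int_0^T|q|\,d|v'|+C\|q-q_\ell\|_\infty+C\|q_\ell''\|_2\|V\|_2 .$$

By (3.10), the second term on the right is at most $2D/s+Cs^\nu$. By (3.9), (2.4), and (3.4), the other terms are at most $C(\ell^{1/2+\theta}+\ell^{\theta-1}e)$. □

## 4. Approximation of the Control Problem.

### 4.1. The discrete problem.

The grids are those of [3, Section 4]. The triangulations are shape regular and quasi-uniform, and they cover a set $\Omega_h\subset\Omega$. Their boundary vertices lie on $\partial\Omega$, and $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\partial\Omega$. The time grid $0=t_0<\dots<t_N=T$ has intervals $I_k=(t_{k-1},t_k)$ of length $\tau_k$, with $\tau=\max_k\tau_k\le C\min_k\tau_k$. We abbreviate

$$\varepsilon=\tau+h^2 .$$

For the case that is excluded in (1.2) we assume from now on:

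**(G)** If $n=3$ and $f$ is not affine in $y$, then $\Omega$ is a polyhedron and $\Omega_h=\Omega$.

Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions that vanish outside $\Omega_h$. We denote by $A_h$ the discrete negative Laplacian, by $P_h$ the $L^2$-projection, and by $R_h$ the Ritz projection. We use the standard relations

$$A_hR_h=P_hA,\qquad\|w-R_hw\|\le Ch^2\|Aw\|,$$

the inverse inequalities, and the uniform $L^\infty$-stability of $P_h$; see [16, 4].

The mean value over $I_k$ is denoted by $\Lambda_k$. A sequence $(w_k)$ is identified with the function equal to $w_k$ on $I_k$. The discrete solution $S_\sigma(w_0,b)=(w_{k,h})\subset Y_h$ is defined by

$$\frac{w_{k,h}-w_{k-1,h}}{\tau_k}+A_hw_{k,h}=P_h\Lambda_kb,\qquad w_{0,h}=P_hw_0 .$$

We put $S_\sigma b=S_\sigma(0,b)$. Summation by parts shows that $(\phi_k)=S_\sigma^*\rho$ solves

$$\frac{\phi_k-\phi_{k+1}}{\tau_k}+A_h\phi_k=P_h\Lambda_k\rho,\qquad\phi_{N+1}=0. \tag{4.1}$$

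The discrete state $y_\sigma(u)$ is the solution of $y_\sigma=S_\sigma(y_0,Bu-f(y_\sigma))$. It exists and is unique because $f$ is continuous and monotone in $y$. The discrete problem is

$$(\mathrm P_\sigma)\qquad\min_{u\in BV(0,T)^m}J_\sigma(u),$$

where $J_\sigma$ is $J$ with $y_\sigma(u)$ in place of $y_u$. In [3] the tracking term is integrated over $\Omega_h\times(0,T)$ only. This changes $J_\sigma$ by a constant independent of $u$.

### 4.2. Discrete state equation.

The linear error estimate

$$\|S(w_0,b)-S_\sigma(w_0,b)\|_Q\le C\varepsilon(\|\nabla w_0\|+\|b\|_Q) \tag{4.2}$$

is well known [12]. We recall an argument that also applies if $\Omega_h\ne\Omega$. With $w=S(w_0,b)$, the differences $\xi_k=w_{k,h}-P_hw(t_k)$ satisfy $\xi_0=0$ and

$$\frac{\xi_k-\xi_{k-1}}{\tau_k}+A_h\xi_k=A_hP_h\big[(R_h-I)\Lambda_kw+\Lambda_kw-w(t_k)\big].$$

Testing with $\tau_kA_h^{-1}\xi_k$ and summing gives $\|\xi\|_Q\le C(h^2\|Aw\|_Q+\tau\|\partial_tw\|_Q)$. The same bound holds for $w-P_hw(t_k)$, and (4.2) follows from (2.1). By duality, $\|(S^*-S_\sigma^*)\rho\|_Q\le C\varepsilon\|\rho\|_Q$.

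Nonlinear $f$ requires pointwise bounds. For $n=3$ we use the following theorem of Li and Sun [11, Theorem 1.1]. On a convex polyhedron with quasi-uniform triangulations,

$$\|e^{-sA_h}w_h\|_{L^\infty(\Omega)}\le C\|w_h\|_{L^\infty(\Omega)}\qquad\text{for all }w_h\in Y_h,\ s>0, \tag{4.3}$$

with $C$ independent of $h$.

**Lemma 4.1.** *Suppose that $n\le2$, or that $\Omega=\Omega_h$ is a polyhedron. Then*

$$\|S_\sigma(w_0,b)\|_{L^\infty(Q)}\le C\big(\|w_0\|_{L^\infty(\Omega)}+\|\nabla w_0\|+\|b\|_{L^{\hat p}(Q)}\big).$$

*Proof.* Let $E(s)=e^{-sA_h}P_h$ if $n=3$, and $E(s)=e^{-sA}$ if $n\le2$. By (4.3) or the maximum principle, these self-adjoint operators are uniformly bounded on $L^\infty(\Omega)$, and hence on $L^1(\Omega)$.

We follow Nash's argument [15]. For $w(s)=E(s)\zeta$ we have $\frac d{ds}\|w\|^2=-2\|\nabla w\|^2$ and $\|w\|^{2+4/n}\le C\|\nabla w\|^2\|w\|_{L^1}^{4/n}$. Therefore $\|E(s)\|_{L^1\to L^2}\le Cs^{-n/4}$. Duality and interpolation give

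$$\|E(s)\|_{L^{\hat p}\to L^\infty}\le Cs^{-\mu},\qquad\mu=\frac n{2\hat p}<1-\frac1{\hat p}.$$

The product of the implicit Euler steps $i,\dots,k$ for this semigroup equals $\int E(s)\,d\pi_{ik}(s)$, where $\pi_{ik}$ is the convolution of the exponential probability laws with means $\tau_i,\dots,\tau_k$. Since $\prod_{l=i}^k(1+\tau_l\lambda)\ge1+(t_k-t_{i-1})\lambda$, we have

$$\int_0^\infty s^{-\mu}\,d\pi_{ik}(s)=\frac1{\Gamma(\mu)}\int_0^\infty\lambda^{\mu-1}\prod_{l=i}^k(1+\tau_l\lambda)^{-1}d\lambda\le C(t_k-t_{i-1})^{-\mu}.$$

Thus the implicit Euler solution $\tilde w$ associated with $E$ satisfies

$$\|\tilde w_k\|_{L^\infty}\le C\|w_0\|_{L^\infty}+C\int_0^{t_k}(t_k-t)^{-\mu}\|b(t)\|_{L^{\hat p}}\,dt\le C\big(\|w_0\|_{L^\infty}+\|b\|_{L^{\hat p}(Q)}\big).$$

For $n=3$ this is the assertion.

For $n\le2$, testing the equation for $\tilde w_k$ with $A\tilde w_k$ gives $\|A\tilde w\|_Q\le\|\nabla w_0\|+\|b\|_Q$. The differences $\xi_k=w_{k,h}-P_h\tilde w_k$ satisfy $\xi_0=0$ and

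$$\frac{\xi_k-\xi_{k-1}}{\tau_k}+A_h\xi_k=A_h(R_h-P_h)\tilde w_k .$$

Testing with $\xi_k$ yields $\max_k\|\xi_k\|\le\|\nabla(R_h-P_h)\tilde w\|_Q\le Ch\|A\tilde w\|_Q$. The inverse inequality $\|\xi_k\|_{L^\infty}\le Ch^{-1}\|\xi_k\|$ and the $L^\infty$-stability of $P_h$ finish the proof. □

**Proposition 4.2.** *If $\|u\|_{BV(0,T)^m}\le K$ and $\varepsilon\le\varepsilon_0(K)$, then $\|y_u-y_\sigma(u)\|_Q\le C\varepsilon$. If $f$ is not affine in $y$, then also $\|y_\sigma(u)\|_{L^\infty(Q)}\le C$.*

*Proof.* We truncate the nonlinearity, as in [14, 13]. Let $w_\sigma=S_\sigma(y_0,Bu-f(y_u))$, so that $\|y_u-w_\sigma\|_Q\le C\varepsilon$ by (4.2). If $f$ is affine, put $\tilde f=f$. Otherwise Lemma 4.1 provides $M=M(K)$ with $|y_u|,|w_\sigma|\le M-1$, and we put $\tilde f(y)=f(\operatorname{proj}_{[-M,M]}y)$. In both cases $\tilde f$ is monotone and globally Lipschitz in $y$.

Let $\tilde y_\sigma$ be the discrete state for $\tilde f$. Then

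$$\xi:=\tilde y_\sigma-w_\sigma=S_\sigma\big(\tilde f(y_u)-\tilde f(\tilde y_\sigma)\big).$$

Testing with $\xi$ and using monotonicity, we find

$$\|\nabla\xi\|_Q^2\le(\tilde f(y_u)-\tilde f(\tilde y_\sigma),\xi)_Q\le(\tilde f(y_u)-\tilde f(w_\sigma),\xi)_Q\le C\varepsilon\|\xi\|_Q .$$

Hence $\|y_u-\tilde y_\sigma\|_Q\le C\varepsilon$, which settles the affine case.

In the other case, $\tilde f(y_u)-\tilde f(\tilde y_\sigma)$ is bounded in $L^\infty(Q)$ and of order $\varepsilon$ in $L^2(Q)$. Lemma 4.1 gives $\|\xi\|_{L^\infty(Q)}\le C\varepsilon^{2/\hat p}\le1$ for small $\varepsilon$. Then $|\tilde y_\sigma|\le M$, and so $\tilde y_\sigma=y_\sigma(u)$. □

### 4.3. Discrete adjoint equation.

For smooth right-hand sides, the difference quotients of the nodal error are of order $\varepsilon$ as well. The weight in the next lemma makes compatibility conditions at $t=T$ unnecessary.

**Lemma 4.3.** *Let $\rho\in L^2(Q)$, $\varphi=S^*\rho$, and $(\phi_k)=S_\sigma^*\rho$. Define $\psi=\psi[\rho]$ by $\psi_k=\phi_k-\varphi(t_{k-1})$. Then $\|\psi\|_Q\le C\varepsilon\|\rho\|_Q$. If $\rho\in N^1$, then*

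$$\sum_{k=1}^{N-1}\frac{(T-t_k)^2}{\tau_k}\|\psi_k-\psi_{k+1}\|^2\le C\varepsilon^2\|\rho\|_{N^1}^2. \tag{4.4}$$

*Proof.* The first claim follows from (4.2) and (2.1). For the second, let $\|\rho\|_{N^1}=1$.

The derivative $\partial_t\varphi$ solves the backward equation with source $\partial_t\rho$ and terminal value $-\rho(T)\in L^2(\Omega)$. Hence $A\varphi=\rho+\partial_t\varphi$ is bounded in $C([0,T];L^2(\Omega))$. Moreover, $(T-t)\partial_t\varphi=S^*(\partial_t\varphi+(T-t)\partial_t\rho)$, so (2.1) gives

$$\|(T-t)A\partial_t\varphi\|_Q\le C. \tag{4.5}$$

Put $\eta_k=\phi_k-R_h\varphi(t_{k-1})$. Then $\|\eta\|_Q\le C\varepsilon$. By (4.1), for $k<N$,

$$\frac{\eta_k-\eta_{k+1}}{\tau_k}+A_h\eta_k=P_hd_k,\qquad d_k=(R_h-I)\Lambda_k\partial_t\varphi+\Lambda_kA\varphi-A\varphi(t_{k-1}).$$

Here $\tau_k\|d_k\|^2\le C\varepsilon^2\int_{I_k}\|A\partial_t\varphi\|^2dt$. The weighted errors $\zeta_k=(T-t_k)\eta_k$ satisfy $\zeta_N=0$ and

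$$\zeta_k-\zeta_{k+1}=(T-t_k)(\eta_k-\eta_{k+1})+\tau_{k+1}\eta_{k+1}. \tag{4.6}$$

Consequently

$$\frac{\zeta_k-\zeta_{k+1}}{\tau_k}+A_h\zeta_k=(T-t_k)P_hd_k+\frac{\tau_{k+1}}{\tau_k}\eta_{k+1},\qquad k<N .$$

By (4.5) and the quasi-uniformity of the time grid, the right-hand side is of order $\varepsilon$ in $L^2(0,t_{N-1};L^2(\Omega))$.

We test with $\zeta_k-\zeta_{k+1}$ and sum over $k<N$. The terms containing $A_h$ have a nonnegative sum, and therefore $\sum_{k<N}\tau_k^{-1}\|\zeta_k-\zeta_{k+1}\|^2\le C\varepsilon^2$. By (4.6), estimate (4.4) holds with $\eta$ in place of $\psi$. Finally,

$$\psi_k-\psi_{k+1}=\eta_k-\eta_{k+1}-\tau_k(R_h-I)\Lambda_k\partial_t\varphi,$$

and the last term is controlled by (4.5). □

## 5. Convergence Analysis.

We can now state the main result. The standing assumptions of Sections 2 and 4.1, including (G), remain in force.

**Theorem 5.1.** *Let $\bar u$ satisfy* (QG), *let* (R$_\theta$) *hold for some $\theta\in[0,1]$, and put $\gamma=3/(5-2\theta)$. There are $C,\varepsilon_0>0$ with the following property. If $\tau+h^2\le\varepsilon_0$ and $\bar u_\sigma\in BV(0,T)^m$ satisfies*

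$$\|\bar u_\sigma-\bar u\|_2\le r,\qquad J_\sigma(\bar u_\sigma)\le J_\sigma(\bar u), \tag{5.1}$$

*then, with $\bar y_\sigma=y_\sigma(\bar u_\sigma)$,*

$$\|\bar y-\bar y_\sigma\|_{L^2(Q)}\le C(\tau+h^2)^\gamma, \tag{5.2}$$

$$\|\bar u-\bar u_\sigma\|_1\le C(\tau+h^2)^{\gamma/2},\qquad\|\bar u-\bar u_\sigma\|_2\le C(\tau+h^2)^{\gamma/3}, \tag{5.3}$$

$$0\le J(\bar u_\sigma)-J(\bar u)\le C(\tau+h^2)^{2\gamma}. \tag{5.4}$$

*Moreover, $J_\sigma$ attains its minimum on $\{u\in BV(0,T)^m:\|u-\bar u\|_2\le r\}$. Every minimizer satisfies (5.1) and is a local solution of $(\mathrm P_\sigma)$, and at least one minimizer is piecewise constant on the time grid.*

The discrete solutions considered in [3, Theorem 5.4] satisfy (5.1) on fine grids. Thus the case $\theta=0$ improves (1.2) under the hypotheses of that theorem. The proof rests on the following estimate, which does not require (QG).

**Proposition 5.2.** *Let $\bar u$ be stationary, assume* (R$_\theta$), *and let $\kappa>0$. There are $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\|u\|_{BV(0,T)^m}\le K$, the quantity*

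$$\mathcal E_\sigma(u)=[J_\sigma(u)-J_\sigma(\bar u)]-[J(u)-J(\bar u)]$$

*satisfies*

$$|\mathcal E_\sigma(u)|\le\kappa D(u)+C\varepsilon\,(e(u)+\varepsilon)^\nu. \tag{5.5}$$

*Proof.* Put $\ell=\min\{d,(e+\varepsilon)^{2/3}\}$. Since $e$ is bounded, (2.4) and (3.4) give

$$e+\varepsilon\le C\ell^{3/2},\qquad\ell^{1/2+\theta}\le(e+\varepsilon)^\nu,\qquad\varepsilon\ell^{\theta-1}\le C\varepsilon^{1/3},\qquad\|v\|_2\le C\ell^{1/2}. \tag{5.6}$$

*Step 1. Reduction to a linear term.* Let

$$y=y_u,\quad y_\sigma=y_\sigma(u),\quad\hat y_\sigma=y_\sigma(\bar u),\quad z_\sigma=y_\sigma-\hat y_\sigma,\quad b_\sigma=f(y_\sigma)-f(\hat y_\sigma).$$

By Proposition 4.2, $\|z_\sigma-z\|_Q\le C\varepsilon$, and $f_y$ and $f_{yy}$ are uniformly bounded on an interval containing the values of all four states. In particular, $\|b_\sigma\|_Q\le C(e+\varepsilon)$. Expanding the squares, we get

$$\mathcal E_\sigma(u)=(\bar y-y_d,z_\sigma-z)_Q+(\hat y_\sigma-\bar y,z_\sigma)_Q+\tfrac12(z_\sigma-z,z_\sigma+z)_Q .$$

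The last two terms are bounded by $C\varepsilon(e+\varepsilon)$.

Let $\phi=S_\sigma^*\bar\rho$. From $z_\sigma=S_\sigma(Bv-b_\sigma)$ and (3.1) we have

$$(\bar y-y_d,z_\sigma)_Q=(\phi,Bv-b_\sigma)_Q+(\bar\varphi,\bar cz_\sigma)_Q .$$

Subtracting (3.3) gives

$$(\bar y-y_d,z_\sigma-z)_Q=(\phi-\bar\varphi,Bv)_Q-(\phi-\bar\varphi,b_\sigma)_Q-(\bar\varphi,\mathcal N)_Q,$$

where

$$\mathcal N=[f(y_\sigma)-f(y)-\bar c(y_\sigma-y)]-[f(\hat y_\sigma)-f(\bar y)-\bar c(\hat y_\sigma-\bar y)].$$

The mean value theorem yields

$$|\mathcal N|\le C|y_\sigma-y|\big(|y_\sigma-y|+|z|\big)+C|\hat y_\sigma-\bar y|^2,$$

so that $\|\mathcal N\|_{L^1(Q)}\le C\varepsilon(e+\varepsilon)$. Since $\bar\varphi$ is bounded and $\|\phi-\bar\varphi\|_Q\le C\varepsilon$, we conclude that

$$|\mathcal E_\sigma(u)-(\phi-\bar\varphi,Bv)_Q|\le C\varepsilon(e+\varepsilon). \tag{5.7}$$

We now fix a component $j$ and omit this index. Its contribution to $(\phi-\bar\varphi,Bv)_Q$ is $T_1[\bar\rho]+T_2$, where

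$$T_1[\rho]=\int_0^Tv\,(g,\psi[\rho])\,dt,\qquad T_2=\sum_{k=1}^N\int_{I_k}v(t)\big(\bar\Phi'(t_{k-1})-\bar\Phi'(t)\big)\,dt .$$

*Step 2. Estimate of $T_1$.* Split $\bar\rho=\rho_1+\rho_2$ as in (2.2). Lemma 4.3 and (5.6) give

$$|T_1[\rho_2]|\le C\varepsilon\ell^\theta\|v\|_2\le C\varepsilon\ell^{1/2+\theta}.$$

Next let $\psi=\psi[\rho_1]$, $a=V(T)/T$, and $W(t)=V(t)-at$. Since $W(0)=W(T)=0$, summation by parts yields

$$T_1[\rho_1]=a\int_0^T(g,\psi)\,dt+\sum_{k=1}^{N-1}W(t_k)\,(g,\psi_k-\psi_{k+1}).$$

By (3.4),

$$|V(T)|\le\min_{[T-3d,T]}|V|+3d\,\|v\|_{L^\infty(L)}\le C(e+D).$$

Therefore $|a|+\|W\|_2\le C(e+D)$, and $|W(t_k)|\le C(e+D)(T-t_k)$ whenever $t_k\ge T-3d$. For the remaining $k$ we have $T-t_k\ge3d$ and

$$\tau_kW(t_k)^2\le2\int_{I_k}W^2dt+2\tau_k^2\int_{I_k}|W'|^2dt .$$

Altogether,

$$\sum_{k=1}^{N-1}\frac{\tau_kW(t_k)^2}{(T-t_k)^2}\le C(e+D+\varepsilon)^2 .$$

The Cauchy–Schwarz inequality and Lemma 4.3 now give $|T_1[\rho_1]|\le C\varepsilon\ell^{\theta-1}(e+\varepsilon+D)$. With (5.6) we arrive at

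$$|T_1[\bar\rho]|\le C\varepsilon(e+\varepsilon)^\nu+C\varepsilon^{1/3}D. \tag{5.8}$$

*Step 3. Estimate of $T_2$.* Write $\bar\Phi'=q+(\bar\Phi'-q)$. If $\tau\le d$, the second summand vanishes on every $I_k$ that is not contained in $L$. By (3.4), its contribution to $T_2$ is at most

$$\tau\,\|(\bar\Phi'-q)'\|_1\,\|v\|_{L^\infty(L)}\le C\varepsilon(e+D).$$

For almost every $t\in I_k$ we have $\int_{I_k}|v|\le\tau\big(|v(t)|+|v'|(I_k)\big)$. In view of (3.7), the contribution of $q$ is therefore at most

$$\sum_{k=1}^N\int_{I_k}|q'|\,dt\int_{I_k}|v|\,dt\le\tau\int_0^T|q'||v|\,dt+C\tau^{1+\nu}.$$

We apply (3.8) with $s=4m\varepsilon/\kappa$, which is admissible for small $\varepsilon$, and use (5.6). This gives

$$|T_2|\le\Big(\frac\kappa{2m}+C\varepsilon\Big)D+C\varepsilon(e+\varepsilon)^\nu. \tag{5.9}$$

Finally, we sum (5.8) and (5.9) over $j$ and add (5.7). For small $\varepsilon_0$ the resulting coefficient of $D$ is at most $\kappa$, and (5.5) follows. □

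*Proof of Theorem 5.1.* By (QG), $\bar u$ is a local solution and hence stationary. The values $J_\sigma(\bar u)$ are bounded by Proposition 4.2. Thus (5.1) implies $\|\bar u_\sigma\|_{BV(0,T)^m}\le K$ with $K$ independent of $\sigma$.

Let $e=e(\bar u_\sigma)$ and $D=D(\bar u_\sigma)$. Condition (QG) and (3.5) provide $c_0>0$, independent of $\sigma$, such that

$$c_0(e^2+D)\le J(\bar u_\sigma)-J(\bar u).$$

On the other hand, (5.1) and Proposition 5.2 with $\kappa=c_0/2$ give

$$J(\bar u_\sigma)-J(\bar u)\le-\mathcal E_\sigma(\bar u_\sigma)\le\frac{c_0}2D+C\varepsilon(e+\varepsilon)^\nu. \tag{5.10}$$

Since also $\varepsilon^2\le C\varepsilon(e+\varepsilon)^\nu$, we obtain $(e+\varepsilon)^2+D\le C\varepsilon(e+\varepsilon)^\nu$. As $\gamma=1/(2-\nu)$ and $1+\nu\gamma=2\gamma$, it follows that

$$e+\varepsilon\le C\varepsilon^\gamma,\qquad D\le C\varepsilon^{2\gamma}. \tag{5.11}$$

Now (5.2) follows from Proposition 4.2, and (5.4) from (5.10). For (5.3) we use (3.4) and (2.4), with $\ell=\varepsilon^{\gamma/2}$ for $p=1$ and $\ell=\varepsilon^{2\gamma/3}$ for $p=2$.

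A minimizer of $J_\sigma$ on the ball exists by the direct method, because $BV(0,T)$ embeds compactly into $L^2(0,T)$. It satisfies (5.1). By (5.3) it lies within distance $r/2$ of $\bar u$ for small $\varepsilon$, so it is a local solution. Replacing it by its mean values on the intervals $I_k$ does not increase $J_\sigma$ [3, Proposition 4.1 and Remark 4.3] and changes it by at most $C\sqrt\tau$ in $L^2(0,T)^m$. The resulting control is again a minimizer. □

**Corollary 5.3.** *Let $f$ be affine in $y$ and assume* (R$_\theta$). *Then (5.2)–(5.4) hold, for small $\tau+h^2$, for the solution $\bar u$ of* (P) *and any global solutions $\bar u_\sigma$ of $(\mathrm P_\sigma)$.*

*Proof.* By (3.5), condition (QG) holds with $\delta=1$ and every $r$. The controls $\bar u_\sigma$ are bounded in $BV(0,T)^m$ by [3, Theorem 5.1], so they satisfy (5.1) for large $r$. □

The nondegeneracy assumption of [9, 5] improves the estimate for the controls.

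**Corollary 5.4.** *Let the assumptions of Theorem 5.1 hold with $\theta=1$. Then $\bar\Phi_j''$ is continuous in $(0,T)$. If $\bar\Phi_j''(t)\ne0$ whenever $|\bar\Phi_j(t)|=\alpha_j$, then*

$$\|\bar u_j-\bar u_{\sigma,j}\|_{L^1(0,T)}\le C(\tau+h^2).$$

*Proof.* Step 1 in the proof of Proposition 3.2 shows that $q_j\in H^2(0,T)$. Since $d$ can be taken arbitrarily small, the continuity follows.

By compactness, $[0,T]$ is covered by finitely many intervals, on each of which $|q_j'|$ or $\alpha_j-|\bar\Phi_j|$ has a positive lower bound. From (3.8) with $s=\varepsilon$ and $\ell=\varepsilon^{2/3}$, together with (5.11), we get $\int_0^T|q_j'||v_j|\,dt\le C\varepsilon$. This settles the intervals of the first kind. On the others, (2.3) and (3.4) give $|v_j|\le C(D+e)\le C\varepsilon$. □

*Remark 5.5.* 1. Condition (R$_\theta$) asks for no additional spatial smoothness of $g_j$, $y_0$, or $y_d$, and for no compatibility with the boundary conditions. If $f$ is independent of $t$, targets in $BV(0,T;L^2(\Omega))$ give $\gamma=3/4$.

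2. The three examples in [3, Section 7] have $f=0$ and satisfy (R$_1$), so their states converge with order $\tau+h^2$. The roughly linear order in $h$ reported there for Example 1, measured against a computed reference state, is therefore not the asymptotic one.

## 6. Sharpness of the State Estimate.

In this section

$$\Omega=(0,\pi),\quad T=2,\quad m=1,\quad\alpha_1=1,\quad\beta_1=0,\quad f=0,\quad y_0=0,\quad\hat p=2 .$$

The problems (P) and $(\mathrm P_\sigma)$ are then convex, and their optimal states $\bar y$ and $\bar y_\sigma$ are unique. We call a grid *dyadic* if it is uniform and $\pi/h$ and $1/\tau$ are powers of two. No relation between $\tau$ and $h$ is imposed, so the next theorem concerns the temporal and the spatial order alike.

**Theorem 6.1.** *Let $0\le\theta<1$. Let $(\sigma_i)$ be any sequence of dyadic grids with $\varepsilon_i=\tau_i+h_i^2\to0$, and let $\omega_i>0$ tend to zero. Then there are $g\in C(\bar\Omega)$ and $y_d\in N^\theta$ such that*

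$$\limsup_{i\to\infty}\frac{\|\bar y-\bar y_{\sigma_i}\|_{L^2(Q)}}{\omega_i\,\varepsilon_i^{\gamma}}=\infty .$$

*Proof.* *Step 1. A family of problems with a common solution.* We pass to a subsequence with the following properties. First, $\omega_i\le i^{-12}$ and $\varepsilon_i\le2^{-i}$. Second, if $k_i$ is the smallest power of two with

$$\ell_i:=k_i^{-2}\le(i^{-3}\varepsilon_i)^{2\gamma/3}, \tag{6.1}$$

then $2\le k_1<k_2<\cdots$. The two sides of (6.1) differ at most by the factor $4$. Since $\gamma<1$, we have $\varepsilon_i\ell_i^{-3/2}\to0$.

Let $X_k(x)=\sqrt{2/\pi}\,\sin kx$, and put

$$g=X_1+\sum_{i\ge1}i^{-2}X_{k_i},\qquad\bar u=\mathbf 1_{(1,2)},\qquad\bar y=S(\bar ug).$$

Choose $\bar\Phi\in C_c^\infty(0,2)$ with $0\le\bar\Phi\le1$ and $\bar\Phi=1$ on $[\frac12,\frac32]$. Let $\rho_0=(-\partial_t+A)(\bar\Phi'X_1)$. The set

$$Z=\{\rho\in N^\theta:\ (g,(S^*\rho)(t))=0\text{ for all }t\}$$

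is a closed subspace of $N^\theta$. For $\rho\in Z$ consider the target

$$y_d=\bar y-\rho_0-\rho\in N^\theta .$$

The adjoint state of $\bar u$ is $\bar\varphi=\bar\Phi'X_1+S^*\rho$, and so $(g,\bar\varphi)=\bar\Phi'$. Thus (3.2) holds. By (3.5), $\bar u$ solves (P) for every $\rho\in Z$.

*Step 2. Comparison controls.* Let

$$\hat v=\tfrac12\big(\mathbf 1_{(-1,0)}-\mathbf 1_{(0,1)}\big),\qquad v_i(t)=\hat v\big((t-1)/\ell_i\big),\qquad u_i=\bar u+v_i .$$

The control $u_i$ has two upward jumps of height $\frac12$, located where $\bar\Phi=1$. Hence $D(u_i)=0$, and (3.6) gives $J(u_i)-J(\bar u)=\frac12e(u_i)^2$. The primitive $V_i$ of $v_i$ satisfies $\|V_i\|_2\le\ell_i^{3/2}$. Since $S(v_ig)=\partial_tS(V_ig)$, estimate (2.1) yields $e(u_i)\le C\ell_i^{3/2}$.

For $\rho=0$ the target belongs to $N^1$. Proposition 5.2 with smoothness $1$ then gives $J_{\sigma_i}(u_i)-J_{\sigma_i}(\bar u)\le C_0\ell_i^3$ for large $i$. This difference is an affine function of the target. For every $\rho\in Z$ we therefore have

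$$J_{\sigma_i}(u_i)-J_{\sigma_i}(\bar u)\le C_0\ell_i^3+\lambda_i(\rho),\qquad\lambda_i(\rho)=\int_0^2v_i\,(g,S_{\sigma_i}^*\rho)\,dt. \tag{6.2}$$

*Step 3. The norms $\ell_i^{-3}\|\lambda_i\|_{Z^*}$ tend to infinity.* We take $i$ large and omit this index. Put $a=i^{-2}$, $s=(t-1)/\ell$, and $\varkappa=\varepsilon/\ell$. Then $\varkappa\to0$, $\tau/\ell\le\varkappa$, and $(kh)^2\le\varkappa$. In particular, $k<\pi/h$, and $1\pm\ell$ are grid points.

Fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=2$ and $\int\hat v\zeta\,ds=-12$. Let $w=\zeta-\zeta'$ and

$$\rho=(-\partial_t+A)\big[w(s)(X_k-aX_1)\big].$$

Then $\rho\in Z$, because $(g,X_k-aX_1)=0$. Moreover, $\|\rho\|_Q\le C\ell^{-1/2}$ and $\|\partial_t\rho\|_Q\le C\ell^{-3/2}$, so

$$\|\rho\|_{N^\theta}\le C\ell^{-1/2-\theta}. \tag{6.3}$$

On a uniform mesh, the load vector of $X_p$ is a multiple of its vector of nodal values. Hence $P_hX_p=0$ if $p$ is a multiple of $\pi/h$. For $1\le p<\pi/h$, the functions $P_hX_p$ are mutually orthogonal eigenfunctions of $A_h$, with eigenvalues

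$$\mu_p=\frac6{h^2}\,\frac{1-\cos ph}{2+\cos ph}=p^2\Big(1+\frac{p^2h^2}{12}+O(p^4h^4)\Big).$$

In addition, $\|P_hX_p\|^2=1-\|X_p-P_hX_p\|^2=1+O(p^4h^4)$. All frequencies of $g$ are powers of two, so each of them is either smaller than $\pi/h$ or a multiple of it. It follows that

$$(g,S_\sigma^*\rho)=a\big(\|P_hX_k\|^2\phi^{(k)}-\|P_hX_1\|^2\phi^{(1)}\big). \tag{6.4}$$

Here $\phi^{(p)}$ solves the scalar version of (4.1), with $\mu_p$ in place of $A_h$ and with the source $(-\partial_t+p^2)w(s)$.

Let $s_l=(t_l-1)/\ell$, and let $\bar w_l$ be the mean of $w$ over $(s_{l-1},s_l)$. The errors $\eta_l^{(p)}=\phi_l^{(p)}-w(s_{l-1})$ vanish for $s_{l-1}\ge1$ and satisfy

$$\frac{\eta_l^{(p)}-\eta_{l+1}^{(p)}}{\tau/\ell}+\ell\mu_p\,\eta_l^{(p)}=\ell p^2\bar w_l-\ell\mu_p\,w(s_{l-1}). \tag{6.5}$$

On $-1\le s\le1$ this recursion takes $2\ell/\tau$ steps. As $\mu_p>0$, its solution is bounded there by twice the maximum of the right-hand side.

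For $p=1$ the right-hand side is $O(\ell\varkappa)$, and so $\eta^{(1)}=O(\ell\varkappa)$. For $p=k$ we have $\ell k^2=1$, and the right-hand side equals

$$\frac\tau{2\ell}w'(s_{l-1})-\frac{h^2}{12\ell}w(s_{l-1})+O(\varkappa^2)=(\xi-\xi')(s_{l-1})+O(\varkappa^2),\qquad\xi=\frac\tau{2\ell}\zeta'-\frac{h^2}{12\ell}\zeta .$$

The functions $\xi,\xi',\xi''$ are $O(\varkappa)$, and $\ell\mu_k=1+O(\varkappa)$. Hence the values $\xi(s_{l-1})$ satisfy (6.5) up to $O(\varkappa^2)$, and $\eta_l^{(k)}=\xi(s_{l-1})+O(\varkappa^2)$. Inserting this into (6.4), we obtain

$$(g,S_\sigma^*\rho)=a\big(\xi(s)+O(\varkappa^2+\ell\varkappa)\big),\qquad|s|<1 .$$

Since $\int\hat v\zeta'\,ds=\zeta(0)=2$, we have $\int\hat v\xi\,ds=\varkappa$. Therefore $\lambda(\rho)=a\varepsilon(1+o(1))$. By (6.3) and (6.1),

$$\ell_i^{-3}\|\lambda_i\|_{Z^*}\ge c\,i^{-2}\varepsilon_i\,\ell_i^{\theta-5/2}\ge c\,i .$$

*Step 4. Conclusion.* By the uniform boundedness principle there is a fixed $\rho\in Z$ for which $\ell_i^{-3}\lambda_i(\rho)$ is unbounded. Replacing $\rho$ by $-\rho$ if necessary, we may assume that it is unbounded from below. We take the corresponding target. By (6.2), the global solutions of $(\mathrm P_{\sigma_i})$ satisfy

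$$J_{\sigma_i}(\bar u_{\sigma_i})-J_{\sigma_i}(\bar u)\le-\ell_i^3$$

for infinitely many $i$. These solutions exist and are bounded in $BV(0,2)$ by [3, Theorems 4.5 and 5.1].

Let $e_i=e(\bar u_{\sigma_i})$. From (3.5) and Proposition 5.2 with $\kappa=1$ we also have

$$J_{\sigma_i}(\bar u_{\sigma_i})-J_{\sigma_i}(\bar u)\ge-C\varepsilon_i(e_i+\varepsilon_i)^\nu .$$

Thus, for infinitely many $i$,

$$(e_i+\varepsilon_i)^\nu\ge c\,\ell_i^3/\varepsilon_i\ge c\,i^{-6\gamma}\varepsilon_i^{2\gamma-1}.$$

As $2\gamma-1=\nu\gamma$ and $6\gamma/\nu\le54/5<11$, this means that $e_i+\varepsilon_i\ge c\,i^{-11}\varepsilon_i^\gamma$. Finally, $\|\bar y-\bar y_{\sigma_i}\|_Q\ge e_i-C\varepsilon_i$ by Proposition 4.2. Since $i^{11}\varepsilon_i^{1-\gamma}\to0$ and $\omega_i\le i^{-12}$, the assertion follows. □

*Remark 6.2.* 1. For $\theta=1$ the order $\tau+h^2$ is sharp by approximation alone. On uniform grids, the $L^2(Q)$-distance of $\bar y$ from the functions that are piecewise constant in $t$ is $(\|\partial_t\bar y\|_Q/\sqrt{12}+o(1))\,\tau$. Its distance from the possibly discontinuous functions that are piecewise linear in $x$ is $(\|\partial_x^2\bar y\|_Q/\sqrt{720}+o(1))\,h^2$. Both formulas follow from Taylor expansion for smooth functions and extend by density. In the problem of Step 1 with $\rho=0$, condition (R$_1$) holds and both norms are positive. Hence $\|\bar y-\bar y_\sigma\|_Q\ge c(\tau+h^2)$ on fine grids.

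2. These examples show that (5.2) cannot be improved in the class of data covered by Theorem 5.1. For $\theta<1$ they do not exclude better rates for smoother $g_j$ or larger $\hat p$. We make no claim about the sharpness of (5.3).
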